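\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\allowdisplaybreaks
\begin{document}

\title{Age of Gossip on Generalized Rings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ nodes on a ring, and every node pushes its current version to the $f$ nearest nodes in each direction, where $1\leq f\leq\frac{n-1}{2}$. All transmissions are Poisson, with a fixed total rate per sender that is split evenly among its receivers. Srivastava and Ulukus showed that the average version age of a node in this network is $O(\log f+\sqrt{n/f})$. Their proof finds the sets with the fewest incoming edges, and then estimates sums of products over three ranges of set sizes. We give a short proof that needs neither step. We grow a set one node at a time inside a window of consecutive nodes, of which the set always misses exactly $\lceil f/2\rceil$. A pigeonhole count bounds the change in age at each step, and these changes telescope. The result is an explicit inequality for every $n$ and $f$ in the above range.
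\end{abstract}

\section{Introduction}
A network of sensors or vehicles that tracks a changing process is useful only if the data at its nodes is recent. Age of information \cite{kaul12} measures this by the time elapsed since the data was generated. When the source changes at discrete instants, one can instead count how many changes a node has missed. This count is the version age, and it is the metric used in this paper. The survey \cite{survey} describes its role in gossip networks.

Yates \cite{yates21} derived a recursion for the average version ages of all subsets of a gossip network, and deduced that the age is $\Theta(\log n)$ in a fully-connected network. Buyukates, Bastopcu and Ulukus \cite{buyukates22} obtained the scaling $O(\sqrt n)$ for the ring. Srivastava and Ulukus \cite{rings} connected these two cases through the generalized ring, in which a node has $f=f(n)$ neighbors in each direction. Their main theorem states that the age of a node is $O(\log f+\sqrt{n/f})$.

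The proof in \cite{rings}, and in the extended version \cite{tradeoff}, follows a method developed for the grid \cite{grid}. It first shows that contiguous sets have the fewest incoming edges among sets of a given size. This edge-isoperimetric problem is also the subject of a recent paper by Vasilev \cite{vasilev26}. The proof then unrolls the recursion until the set is the whole network, and estimates the resulting sums of products in three ranges, one of them by a Gaussian integral. Maranzatto and Michelen \cite{fpp} take a different route, through first passage percolation. Their general upper bound carries a factor of the maximum degree. On the generalized ring it has order $\sqrt{nf}$, so it gives the theorem of \cite{rings} only for bounded $f$.

In this work, we prove the theorem of \cite{rings} for all $1\leq f\leq\frac{n-1}{2}$, using Yates's recursion and one counting lemma. The point is that we do not have to control every set. Terms of the recursion can be discarded, which lets us confine the growing set to a window that it fills except for $\lceil f/2\rceil$ nodes. Each of the missing nodes then has many neighbors in the set, however the missing nodes are placed.

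We have not seen this window in earlier work, but the other ingredients have precedents. The form (\ref{balance}) of the recursion, and the choice of the node that lowers the age the least, come from \cite{grid,rings}. Maranzatto \cite[Lemma~2]{bipartite} discards terms by monotonicity and telescopes, on complete bipartite graphs. Summing the reciprocals of the rates into a growing set is standard in first passage percolation, e.g., \cite{janson99}. Stopping the growth early, so as to balance its cost against the wait for the source, is also the idea behind the upper bound in \cite{fpp}.

\section{System Model}
We use the model of \cite{rings}. The nodes $\mathcal N=\{1,\ldots,n\}$ are placed in this order around a ring. Two distinct nodes are neighbors if their distance along the ring is at most $f$. Here $f$ is an integer with $1\leq f\leq\frac{n-1}{2}$, which is the range in which a node has $2f$ distinct neighbors. It may depend on $n$ in any way.

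The source creates new versions at rate $\lambda_e>0$, and sends its current version to each node at rate $\frac{\lambda}{n}$, where $\lambda>0$. A node sends its version to each of its neighbors at rate $\frac{\lambda}{2f}$, and the receiver retains the newer of the two versions. All of these events occur as independent Poisson processes.

Let $X_i(t)$ be the number of versions by which node $i$ trails the source at time $t$, with $X_i(0)=0$. For a nonempty set $S\subseteq\mathcal N$, let
\begin{align}
X_S(t)=\min_{i\in S}X_i(t),\qquad v_S=\lim_{t\to\infty}\mathbb E[X_S(t)].
\end{align}
By symmetry, every node has the same average version age $v_1=v_{\{1\}}$. For a node $i\notin S$, let $\lambda_i(S)$ be the total rate from $i$ into $S$. It equals $\frac{\lambda}{2f}$ times the number of neighbors of $i$ in $S$. Logarithms are natural.

The only earlier result that we use is Yates's recursion \cite[Theorem~1]{yates21}. It states that, for every nonempty $S$, the limit $v_S$ exists, is finite, and satisfies
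\begin{align}
\lambda_e=\frac{\lambda|S|}{n}\,v_S+\sum_{i\in\mathcal N\setminus S}\lambda_i(S)\left(v_S-v_{S\cup\{i\}}\right).\label{balance}
\end{align}
For completeness, we recall why it holds. The age $X_S$ increases by one at rate $\lambda_e$, is reset to zero at rate $\frac{\lambda|S|}{n}$, is replaced by $X_{S\cup\{i\}}$ at rate $\lambda_i(S)$, and changes in no other way. Thus $\frac{d}{dt}\mathbb E[X_S(t)]$ is the left side of (\ref{balance}) minus the right side, with expectations at time $t$ in place of their limits. By downward induction on $|S|$, this is a scalar linear differential equation with a positive decay rate and a convergent forcing term. Hence its solution converges, and the limit satisfies (\ref{balance}).

\section{Version Age of a Single Node}\label{sec:main}
Enlarging a set cannot increase its minimum age, so $v_S\geq v_{S\cup\{i\}}\geq0$. Therefore, \emph{every term on the right side of (\ref{balance}) is nonnegative}, and any selection of these terms has sum at most $\lambda_e$. Throughout, we set $r=\lceil f/2\rceil$, so that
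\begin{align}
f\leq 2r\leq f+1.
\end{align}

\begin{lemma}\label{lem:step}
Let $1\leq j\leq n-r$, and let $S$ consist of $j$ nodes of the window $W_j=\{1,\ldots,j+r\}$. Then there is a node $i\in W_j\setminus S$ such that
\begin{align}
v_S-v_{S\cup\{i\}}\leq\frac{\lambda_e}{\lambda}\cdot\frac{4}{\min\{j,r\}}.\label{step}
\end{align}
\end{lemma}

\begin{Proof}
Let $k=\min\{j,r\}$, and call the $r$ nodes of $W_j\setminus S$ holes. Since $k+r\leq|W_j|$, each hole $i$ lies in a run of $k+r$ consecutive nodes of $W_j$. Since $k+r\leq 2r\leq f+1$, any two nodes of this run are neighbors. At most $r$ nodes of the run are holes, so at least $k$ belong to $S$. Hence $\lambda_i(S)\geq\frac{k\lambda}{2f}$ for every hole $i$.

Let $\delta$ be the smallest value of $v_S-v_{S\cup\{i\}}$ over the holes. Keeping only the $r$ terms of (\ref{balance}) that belong to the holes, we get
\begin{align}
\lambda_e\geq r\cdot\frac{k\lambda}{2f}\cdot\delta\geq\frac{k\lambda}{4}\,\delta,
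\end{align}
which is (\ref{step}).
\end{Proof}

The main theorem of \cite{rings} follows by repeating this step.

\begin{theorem}\label{thm:main}
For all integers $n$ and $f$ with $1\leq f\leq\frac{n-1}{2}$, the average version age of a node in the generalized ring satisfies
\begin{align}
v_1\leq\frac{4\lambda_e}{\lambda}\left(1+\log f+\sqrt{\frac{2n}{f}}\right).\label{main}
\end{align}
In particular, $v_1=O\big(\log f+\sqrt{n/f}\big)$ for fixed $\lambda_e$ and $\lambda$.
\end{theorem}

\begin{Proof}
Let $m=\lceil\frac12\sqrt{nr}\,\rceil$. Both $r$ and $m-1$ are at most $\frac n2$, so $m-1\leq n-r$. Start from $S_1=\{1\}$. For $j=1,\ldots,m-1$, form $S_{j+1}$ by adding to $S_j$ the node given by Lemma~\ref{lem:step}. The lemma applies at every step, because $|S_j|=j$ and the windows are nested.

Keeping only the first term on the right side of (\ref{balance}) gives $v_{S_m}\leq\frac{\lambda_e}{\lambda}\cdot\frac nm$. Adding the $m-1$ inequalities (\ref{step}) to this one, we obtain
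\begin{align}
\frac{\lambda}{\lambda_e}\,v_1
&\leq\frac nm+\sum_{j=1}^{m-1}\frac{4}{\min\{j,r\}}\label{telescope}\\
&\leq\frac nm+\frac{4(m-1)}{r}+\sum_{j=1}^{r}\frac4j\\
&\leq2\sqrt{\frac nr}+2\sqrt{\frac nr}+4(1+\log r),
\end{align}
where the last line uses $m-1\leq\frac12\sqrt{nr}\leq m$. Now (\ref{main}) follows from $\frac f2\leq r\leq f$. The order statement follows since $1\leq\sqrt{n/f}$.
\end{Proof}

\section{Special Cases}
We read off the scalings listed in \cite{rings}, with $\lambda_e$ and $\lambda$ fixed.

\subsection{Fully-Connected Network}
For odd $n$ and $f=\frac{n-1}{2}$, the square root in (\ref{main}) is bounded. Thus $v_1=O(\log n)$, as in \cite{yates21}.

\subsection{Ring With Constant $f$}
For constant $f$, the bound is $v_1=O(\sqrt n)$. The choice $f=1$ gives the scaling of \cite{buyukates22}.

\subsection{Ring With $f=\lfloor n^\alpha\rfloor$}
For fixed $0<\alpha<1$ and large $n$, the square root is the largest term in (\ref{main}), and $v_1=O(n^{\frac{1-\alpha}{2}})$.

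\subsection{Ring With $f=\Omega(n/\log^2n)$}
Here (\ref{main}) gives $v_1=O(\log n)$. The matching lower bound stated in \cite{rings} is not part of Theorem~\ref{thm:main}, but it can also be read from (\ref{balance}). Grow a set from $\{1\}$ to $\mathcal N$, this time always adding the node that lowers the age the most. Let $\delta_j$ be the decrease when the set has $j$ nodes. That set has age at most $v_1$, and receives gossip at total rate at most $\lambda j$. So (\ref{balance}) gives $\frac{\lambda_e}{\lambda j}\leq\frac{v_1}{n}+\delta_j$. Summing over $1\leq j\leq n-1$ and using $\sum_j\delta_j\leq v_1$, we get $v_1\geq\frac{\lambda_e}{2\lambda}\log n$. Hence $v_1=\Theta(\log n)$ in this range.

\section{Observations and Remarks}
\begin{remark}
The number of holes balances two needs. With a single hole, only one gossip term of (\ref{balance}) is kept, and it bounds the decrease in age by no better than $\frac{\lambda_e}{\lambda}$. With more than $f$ holes, a hole may have no neighbor in $S$. With about $\frac f2$ holes and $j\geq r$, there are about $\frac f2$ terms, each with rate at least $\frac\lambda4$. This gives the cost $O(1/f)$ per node that the theorem requires, without identifying any extremal set.
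\end{remark}

\begin{remark}
The first two ranges of set sizes in \cite{rings} correspond to the terms $j\leq r$ and $j>r$ of the single sum in (\ref{telescope}). The third range, in which the set covers most of the ring, is not needed because we stop at size $m$. The products in \cite{rings} arise from retaining the source term of (\ref{balance}) at every step, whereas we use that term once, at the last set. These simplifications cost only constant factors. The asymptotic calculation in \cite{rings} arrives at the coefficients $2$ and $\sqrt\pi$ for $\log f$ and $\sqrt{n/f}$, in units of $\frac{\lambda_e}{\lambda}$. The bound (\ref{main}) has the larger coefficients $4$ and $4\sqrt2$, and is derived without asymptotic approximations.
\end{remark}

\begin{remark}
Equation (\ref{balance}) holds for arbitrary gossip rates, and Section~\ref{sec:main} uses only lower bounds on them. Therefore, (\ref{main}) holds at every node of any Poisson gossip network that has the same source rates and in which each link of the generalized ring has rate at least $\frac{\lambda}{2f}$ in both directions.
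\end{remark}

\section{Conclusion}
We gave a short proof of the bound $O(\log f+\sqrt{n/f})$ of Srivastava and Ulukus for the version age in a generalized ring with Poisson gossip, for all $1\leq f\leq\frac{n-1}{2}$. Growing the set inside a window with $\lceil f/2\rceil$ holes replaces the edge-isoperimetric problem by a pigeonhole count. Using the source term only at the last set reduces the remaining calculation to one elementary sum.

\end{document}
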